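# Doubling the Dimension: Fast Rates and Matching Lower Bounds for Data-Driven Projections in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

How many past linear programs (LPs) are needed to learn a projection that performs as well as the best $k$-dimensional one? For LPs with $n$ variables, $m$ constraints, and optimal values in $[0,1]$, Sakaue and Oki showed that $\tilde O(nk^2/\varepsilon^2)$ instances give accuracy $\varepsilon$. They left a gap of $\tilde O(k/\varepsilon)$ to their lower bound. We determine the sample complexity when the learned projection may be a constant factor wider than the benchmark. With $2k$ columns, $\tilde O(nk^2/\varepsilon)$ instances suffice, under no further assumption on the LPs or their distribution. The width $2k$ is an exact threshold, since $2k-1$ columns still require $\Omega(1/\varepsilon^2)$ instances. We also prove that every learner with $O(k)$ columns needs $\Omega(nk^2\log(m/k)/\varepsilon)$ instances, even if some $k$-dimensional projection solves all instances exactly. This lower bound holds for $k\ge2$ and sufficiently large $n/k$ and $m/k$, and it matches our upper bound up to a constant whenever $\varepsilon\ge(k/m)^k$. Finally, we give a fast-rate generalization bound for arbitrary learning methods, obtained by concatenating the outputs of two independent runs.

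## 1 Introduction

Many applications solve a stream of large LPs that resemble one another. One way to exploit the resemblance is to restrict the variables to a low-dimensional subspace and pass the smaller problem to any solver. Early work chose the reduction at random [22]. Sakaue and Oki [21] proposed learning it from past instances.

Their main theorem bounds the pseudo-dimension of the optimal values of $k$-dimensional projected LPs by $O(nk^2\log mk)$. Consequently, if optimal values lie in $[0,H]$, then $\tilde O(nk^2H^2/\varepsilon^2)$ instances suffice to come within $\varepsilon$ of the best projection. Their lower bound, which concerns uniform convergence, is $\Omega(nkH/\varepsilon)$. We ask which of the two missing factors, $k$ and $H/\varepsilon$, a learner has to pay.

### 1.1 Our contribution

We keep the assumptions and the benchmark of [21], and let the learner return $K\ge k$ columns. Applied to $K$ columns, the existing bounds only get worse. We show that the factor $H/\varepsilon$ disappears exactly at $K=2k$, whereas the factor $k$ remains for every $K=O(k)$.

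**Generalization bound.** With $2k$ columns,
$$
O\Big(\frac H\varepsilon\Big(nk^2\log\big(2+\tfrac mk\big)+nk\log\tfrac H\varepsilon+\log\tfrac1\delta\Big)\Big)
$$
instances suffice with probability $1-\delta$ (Theorem 4.3). With $2k-1$ columns, the quadratic dependence on $H/\varepsilon$ is unavoidable (Theorem 4.4).

Our main technical result is a lower bound against all learners with $O(k)$ columns (Theorem 4.5). Fix $r\ge2$, and let $k\ge2$, $2k\le K\le rk$, and $n/k$ and $m/k$ be sufficiently large. For $\varepsilon\ge H(k/m)^k$, the two bounds show that the minimax sample complexity is
$$
\Theta\Big(\frac H\varepsilon\Big(nk^2\log\frac mk+\log\frac1\delta\Big)\Big).
$$
A shattering argument would not give this lower bound. Shattering limits uniform convergence, but a learner only has to find one good subspace, and it can spend its extra columns on hedging.

**Learning methods.** The guarantee of [21] holds however the projection is learned, and the fast rate has a version with the same property. Run any method on two independent samples of size $N$ and concatenate the outputs. The expected test value is at least the expected training value minus $\tilde O(Hnk^2/N)$ (Theorem 5.1), in place of $\tilde O(H\sqrt{nk^2/N})$. We also give a $k$-column learner that keeps the guarantee of [21] and competes with $\lfloor k/2\rfloor$ columns at the fast rate (Corollary 5.2).

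### 1.2 Related work

**Data-driven projections.** The setting belongs to data-driven algorithm design [11]. The closest successor of [21] is by Nguyen and Nguyen [20]. They obtain the pseudo-dimension bound $O(nk\min\{m,k\log m\})$, also for convex quadratic programs, with a sample size that is still quadratic in $H/\varepsilon$. Projections generated by neural networks are studied in [14, 15].

Ye, Amin, and Ozdaglar [24] and Ye and Bennouna [25] obtain failure probabilities of order $\tilde O(d^\star/N)$ when the feasible region is fixed. Here $d^\star$ is the dimension spanned by differences of optimal solutions, and it also governs the size of the learned representation. In our setting the constraints may vary, $k$ is prescribed, and the best projection need not be exact.

**Fast rates.** That a second choice can remove a square-root term is known in other models. Bhaskara et al. [4] obtain regret independent of the horizon by probing two actions. Bousquet and Zhivotovskiy [6] obtain fast classification rates through abstention. Our upper bound applies this principle to subspaces. Its two stages resemble Audibert's star algorithm [2], and its concentration step is a standard relative-deviation bound [13], proved by offset symmetrization [19].

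**Lower-bound constructions.** Storing many digits in one real parameter is a familiar device. It was recently used for hyperparameter tuning [18] and for the VC dimension of polytopes [17]. Our digit test adapts the folding formulations of Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [16] to stretched coordinates, as in [7]. Using generic tests to exclude unintended subspaces is inspired by Cheong, Goaoc, and Holmsen [8]. To keep the learner from reusing its extra columns, we use the subspace designs of Guruswami and Kopparty [12].

**Notation.** We write $[j]=\{1,\dots,j\}$ and $x_+=\max\{x,0\}$. The matrix $[P,Q]$ has the columns of $P$ followed by those of $Q$. The letter $C$ denotes absolute constants that may change between occurrences.

## 2 Reducing LPs by projection

An instance $\pi=(c,A,b)\in\mathbb R^n\times\mathbb R^{m\times n}\times\mathbb R^m$ is the problem of maximizing $c^\top x$ subject to $Ax\le b$. For a matrix $P$ with $n$ rows, substituting $x=Py$ gives the projected LP, whose value is
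$$
u(P,\pi)=\max\{c^\top Py : APy\le b\}.
$$
This value depends only on the column space of $P$, and it cannot decrease when that space grows. Hence
$$
u([P,Q],\pi)\ \ge\ \max\{u(P,\pi),\,u(Q,\pi)\}. \tag{1}
$$

**Remark 2.1 (Cost at test time).** Theorems 4.3 and 5.1 use only the right-hand side of (1). They remain valid if we solve two $k$-variable LPs and keep the better solution.

## 3 Learning projections from data

We use the conditions of [21, Assumption 3.1].

**Assumption 3.1.** Each instance is in inequality form, has $x=0$ as a feasible point, and has optimal value at most $H$.

Let $\Pi$ be the set of all such instances with $n$ variables and $m$ constraints, so that $u$ takes values in $[0,H]$. Instances with fewer constraints are padded with $0\le0$. For a distribution $\mathcal D$ on $\Pi$ and i.i.d. draws $\pi_1,\dots,\pi_N$, put
$$
U(P)=\mathbb E_{\pi\sim\mathcal D}\,u(P,\pi),\qquad
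\hat U(P)=\frac1N\sum_{i=1}^Nu(P,\pi_i),\qquad
\mathrm{OPT}_k=\sup_{P\in\mathbb R^{n\times k}}U(P).
$$

**Definition 3.2.** A *$K$-column learner* is a possibly randomized map from samples to $\mathbb R^{n\times K}$. For a given benchmark width $k$, let $N_K(\varepsilon,\delta)$ be the least $N$ for which some $K$-column learner, on every $\mathcal D$, returns $\hat P$ with
$$
U(\hat P)\ge\mathrm{OPT}_k-\varepsilon
$$
with probability at least $1-\delta$.

Appending zero columns shows that $N_K$ is non-increasing in $K$. Throughout, $0<\varepsilon\le H/4$ and $0<\delta\le1/4$. Since $u$ is semialgebraic, the suprema below are universally measurable, and approximate empirical maximizers can be chosen measurably.

## 4 Generalization bound

The analysis tracks how much one projection adds to another. Define
$$
\Delta(P,Q)=\mathbb E_{\pi\sim\mathcal D}\big(u(P,\pi)-u(Q,\pi)\big)_+,
$$
and let $\hat\Delta(P,Q)$ be the corresponding sample average. By the definition and (1),
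$$
U(P)-U(Q)=\Delta(P,Q)-\Delta(Q,P),\qquad U([P,Q])\ge U(P)+\Delta(Q,P). \tag{2}
$$
The same relations hold for sample averages. Our complexity term is
$$
\Gamma_N=nk^2\log\Big(2+\frac mk\Big)+nk\log\Big(2+\frac N{nk}\Big).
$$

### 4.1 Upper bound on $N_{2k}$

We first record the counting step of [21].

**Lemma 4.1.** Fix $2N$ pairs $(\pi_i,t_i)\in\Pi\times\mathbb R$. As $P$ ranges over $\mathbb R^{n\times k}$, the vector $(\mathbf 1[u(P,\pi_i)\ge t_i])_{i\le 2N}$ takes at most $e^{C\Gamma_N}$ values.

*Proof.* By [21, Lemma 4.3], whether $u(P,\pi)\ge t$ is determined by the signs of at most $\mu=\binom{m+2k}{2k}(m+2k+2)$ polynomials in $P$ of degree at most $2k+1$. By Warren's theorem [23], in the form of [10, Corollary 2.1], $\ell\ge\nu$ polynomials of degree at most $d$ in $\nu$ variables have at most $(8ed\ell/\nu)^\nu$ sign patterns. Apply this with $\nu=nk$ and $\ell=\max\{2N\mu,nk\}$. The claim follows because $\binom{m+2k}{2k}\le(e(m+2k)/(2k))^{2k}$ gives $\log\mu=O(k\log(2+m/k))$. ∎

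For $0<\lambda\le1$, define
$$
Z_\lambda=\sup_{P,Q\in\mathbb R^{n\times k}}\Big\{\big|\hat\Delta(P,Q)-\Delta(P,Q)\big|-\lambda\big(\hat\Delta(P,Q)+\Delta(P,Q)\big)\Big\}.
$$
Taking $P=Q$ shows that $Z_\lambda\ge0$.

**Lemma 4.2.** We have $\mathbb E Z_\lambda\le CH\Gamma_N/(\lambda N)$. With probability at least $1-\delta$,
$$
Z_\lambda\le\frac{CH(\Gamma_N+\log(1/\delta))}{\lambda N}.
$$

*Proof.* Attach to each instance an independent threshold $t$, uniform on $[0,H]$. For $z=(\pi,t)$, let
$$
f_{P,Q}(z)=\mathbf 1[u(Q,\pi)<t\le u(P,\pi)].
$$
Its mean over $t$ is $(u(P,\pi)-u(Q,\pi))_+/H$. Let $z_1,\dots,z_N$ be the augmented sample and $z_1',\dots,z_N'$ an independent copy. For $\sigma\in\{\pm1\}$, set
$$
Y_\sigma=\sup_{f=f_{P,Q}}\ \sum_{i=1}^N\Big(2\lambda\sigma\big(f(z_i)-f(z_i')\big)-2\lambda^2\big(f(z_i)+f(z_i')\big)\Big).
$$
For fixed $P,Q$, the conditional mean of the sum given $\pi_1,\dots,\pi_N$ is $\frac{2\lambda N}{H}\big(\sigma(\hat\Delta-\Delta)-\lambda(\hat\Delta+\Delta)\big)$. Jensen's inequality therefore gives
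$$
\mathbb E e^{2\lambda NZ_\lambda/H}\le\mathbb E e^{Y_{+1}}+\mathbb E e^{Y_{-1}}.
$$
Exchanging $z_i$ and $z_i'$ preserves the joint law, so in each $Y_\sigma$ we may replace $\sigma$ by independent uniform signs $\sigma_i$. Condition on the $2N$ points. By Lemma 4.1, the functions $f$ have at most $e^{2C\Gamma_N}$ restrictions to them. For each restriction, the exponential of the sum has mean
$$
\prod_{i=1}^N\cosh\big(2\lambda(f(z_i)-f(z_i'))\big)\,e^{-2\lambda^2(f(z_i)+f(z_i'))}\le1,
$$
since $\cosh x\le e^{x^2/2}$ and $(a-a')^2\le a+a'$ for $a,a'\in\{0,1\}$. Thus $\mathbb E e^{2\lambda NZ_\lambda/H}\le2e^{2C\Gamma_N}$. Jensen's and Markov's inequalities give the two claims. ∎

Write $\gamma=(\Gamma_N+\log(1/\delta))/N$. Taking $Q=0$ and $\lambda=\sqrt\gamma$ shows that, with probability at least $1-\delta$,
$$
\sup_{P\in\mathbb R^{n\times k}}|\hat U(P)-U(P)|\le CH\sqrt\gamma. \tag{3}
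$$
(For $\gamma>1$ this is trivial.) This recovers the generalization bound of [21]. To remove the square root, we instead keep $\lambda$ constant. With $Z=Z_{1/7}$, rearranging the definition gives, for all $P,Q\in\mathbb R^{n\times k}$,
$$
\Delta(P,Q)\ge\tfrac34\hat\Delta(P,Q)-Z,\qquad \hat\Delta(P,Q)\ge\tfrac34\Delta(P,Q)-Z. \tag{4}
$$
The second projection will pay for the constant factors lost in (4).

**Theorem 4.3.** Let $P_1\in\mathbb R^{n\times k}$ maximize $\hat U$, and let $P_2\in\mathbb R^{n\times k}$ maximize $\hat\Delta(\cdot,P_1)$, each up to an additive error of $H/N$. With probability at least $1-\delta$,
$$
U([P_1,P_2])\ \ge\ \mathrm{OPT}_k-\frac{CH(\Gamma_N+\log(1/\delta))}{N}.
$$
Consequently,
$$
N_{2k}(\varepsilon,\delta)=O\Big(\frac H\varepsilon\Big(nk^2\log\big(2+\tfrac mk\big)+nk\log\tfrac H\varepsilon+\log\tfrac1\delta\Big)\Big).
$$

*Proof.* Fix any $P^*\in\mathbb R^{n\times k}$, and put $a=\Delta(P^*,P_1)$ and $\hat a=\hat\Delta(P^*,P_1)$. The choice of $P_1$, with the empirical form of (2), gives $\hat\Delta(P_1,P^*)\ge\hat a-H/N$. The choice of $P_2$ gives $\hat\Delta(P_2,P_1)\ge\hat a-H/N$. By (4), both $\Delta(P_1,P^*)$ and $\Delta(P_2,P_1)$ are at least
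$$
\tfrac34(\hat a-H/N)-Z\ \ge\ \tfrac9{16}a-2Z-H/N.
$$
Using (2) again,
$$
\begin{aligned}
U([P_1,P_2])&\ge U(P^*)-a+\Delta(P_1,P^*)+\Delta(P_2,P_1)\\
&\ge U(P^*)+\tfrac18a-4Z-2H/N.
\end{aligned}
$$
Drop $a/8\ge0$, take the supremum over $P^*$, and apply Lemma 4.2.

For the sample size, put $x=N/(nk)$. The only term of $\Gamma_N/N$ that needs comment is $x^{-1}\log(2+x)$. It is below any given constant multiple of $\varepsilon/H$ once $x$ exceeds a sufficiently large constant times $(H/\varepsilon)\log(H/\varepsilon)$. ∎

### 4.2 Lower bounds on $N_K$

We first show that not even one column can be saved in Theorem 4.3.

**Theorem 4.4.** Let $n\ge2k$ and $m\ge4k+1$. If $\varepsilon/H$ and $\delta$ are below an absolute constant, then
$$
N_{2k-1}(\varepsilon,\delta)=\Omega\Big(\frac nk\cdot\frac{H^2}{\varepsilon^2}\Big).
$$

*Proof.* Let $\nu=\lfloor n/k\rfloor-1\ge n/(3k)$, and take disjoint blocks $x^{(0)},\dots,x^{(\nu)}\in\mathbb R^k$ of the variables. For $i\in[\nu]$, $\sigma\in\{0,1\}$, and a unit vector $y\in\mathbb R^k$, consider the LP
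$$
\text{maximize } y^\top x^{(0)}\quad\text{subject to}\quad x^{(0)}=yy^\top x^{(0)},\quad x^{(i)}=\sigma x^{(0)},\quad y^\top x^{(0)}\le H.
$$
Written with $4k+1$ inequalities, it belongs to $\Pi$. Let $W_i\subseteq\mathbb R^{2k}$ be the image of the column space of $P$ in blocks $0$ and $i$. The projected value is $H$ if $(y,\sigma y)\in W_i$, and $0$ otherwise.

Draw $(i,\sigma)$ from an arbitrary distribution, and draw $y$ independently and uniformly from the sphere. For any $h:[\nu]\to\{0,1\}$, consider the $k$-column matrix whose row blocks are $I_k,h(1)I_k,\dots,h(\nu)I_k$, with all other rows zero. It has expected value $H\Pr[h(i)=\sigma]$.

Now let $P$ have $2k-1$ columns. The set $\{y\in\mathbb R^k:(y,\sigma y)\in W_i\}$ is a subspace, so it has probability zero unless it is all of $\mathbb R^k$. It cannot be all of $\mathbb R^k$ for both values of $\sigma$, since then $W_i=\mathbb R^{2k}$. Hence $P$ determines a classifier $h_P$ with $U(P)\le H\Pr[h_P(i)=\sigma]$.

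A $(2k-1)$-column learner therefore learns the class of all binary functions on $[\nu]$ agnostically, with excess error $\varepsilon/H$. For sufficiently small $\alpha$ and $\delta$, agnostic learning of a class of VC dimension $\nu$ to excess error $\alpha$ requires $\Omega(\nu/\alpha^2)$ examples [1, Theorem 5.2]. ∎

Next, we show that the leading term of Theorem 4.3 is optimal, even for learners with more than $2k$ columns.

**Theorem 4.5.** For each integer $r\ge1$ there is a constant $C_r$, bounded by a polynomial in $r$, such that the following holds. If $k\ge2$ and $n,m\ge C_rk$, then
$$
N_{rk}(\varepsilon,\delta)\ \ge\ \frac{H}{C_r\,\varepsilon}\Big(nk^2\log\frac mk+\log\frac1\delta\Big).
$$
The bound holds even for distributions on which a single $k$-column matrix attains the optimal value of every instance.

The proof is in Appendix A. It hides $\Theta(nk)$ geometric sequences in a $k$-dimensional subspace. The ratio of each sequence encodes $\Theta(k\log(m/k))$ symbols, and each LP tests one symbol. The difficulty is that feasible regions are convex, so a wide subspace might pass a test with a mixture of wrong sequences. We rule this out in three steps:

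1. A subspace design leaves the learner only a bounded number of useful dimensions for most sequences.
2. A random linear constraint forces every usable vector to obey a fixed linear recurrence.
3. The recurrence confines the ratio to a short list, so only a few values of each symbol can pass.

Theorems 4.3 and 4.5 combine as follows.

**Corollary 4.6.** Fix an integer $r\ge2$. Let $k\ge2$, $n,m\ge C_rk$, and $2k\le K\le rk$. For $H(k/m)^k\le\varepsilon\le H/4$,
$$
N_K(\varepsilon,\delta)=\Theta\Big(\frac H\varepsilon\Big(nk^2\log\frac mk+\log\frac1\delta\Big)\Big),
$$
with constants depending only on $r$.

*Proof.* We have $N_{rk}\le N_K\le N_{2k}$, and $\log(H/\varepsilon)\le k\log(m/k)$ in this range. ∎

## 5 Learning methods

Theorem 4.3 asks for global optimization and for twice as many columns. We now relax each requirement in turn.

### 5.1 Concatenating two independent runs

The next bound applies to every learning method, including the PCA-based and gradient-based methods of [21].

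**Theorem 5.1.** Run an arbitrary $k$-column learner independently on two independent samples of size $N$, obtaining $P_1$ and $P_2$. Let $\hat U$ be the average over the first sample. Then
$$
\mathbb E\,U([P_1,P_2])\ \ge\ \mathbb E\,\hat U(P_1)-\frac{CH\Gamma_N}{N}.
$$

*Proof.* Let $\hat\Delta$ and $Z$ also refer to the first sample. By symmetry, $g:=\mathbb E\Delta(P_1,P_2)=\mathbb E\Delta(P_2,P_1)$. The matrix $P_2$ is independent of the first sample and has the same law as $P_1$, so $\mathbb E\hat U(P_2)=\mathbb E U(P_1)$. By (2) and (4),
$$
\mathbb E\hat U(P_1)-\mathbb E U(P_1)=\mathbb E\big[\hat\Delta(P_1,P_2)-\hat\Delta(P_2,P_1)\big]\le\big(\tfrac43-\tfrac34\big)g+\tfrac73\,\mathbb E Z\le g+3\,\mathbb E Z.
$$
On the other hand, (2) gives $\mathbb E U([P_1,P_2])\ge\mathbb E U(P_1)+g$. Lemma 4.2 completes the proof. ∎

Thus a method can overfit by more than $O(H\Gamma_N/N)$ only if its runs differ on test instances, and concatenation turns that difference into a gain.

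### 5.2 Keeping $k$ columns

**Corollary 5.2.** For $k\ge2$, there is a $k$-column learner whose output satisfies, with probability at least $1-2\delta$,
$$
U(\hat P)\ge\max\big\{\mathrm{OPT}_k-CH\sqrt\gamma,\ \ \mathrm{OPT}_{\lfloor k/2\rfloor}-CH\gamma\big\}.
$$

*Proof.* Let $P'$ be the output of Theorem 4.3 for width $\lfloor k/2\rfloor$, padded to $k$ columns. Let $P''$ maximize $\hat U$ over $\mathbb R^{n\times k}$ up to $H/N$, and let $\alpha$ be the right-hand side of (3). Return $P''$ if $\hat U(P'')\ge\hat U(P')+2\alpha$, and return $P'$ otherwise. On the event (3), we have both $U(\hat P)\ge U(P')$ and $U(\hat P)\ge\mathrm{OPT}_k-4\alpha-H/N$. Theorem 4.3 bounds $U(P')$ from below. ∎

## 6 Conclusion

Competing with the best $k$-dimensional projection takes $\Omega(1/\varepsilon^2)$ instances with fewer than $2k$ columns, and $\tilde O(1/\varepsilon)$ instances from $2k$ columns on. The factor $nk^2\log(m/k)$ persists for every constant-factor enlargement and every learning method. For $2k\le K=O(k)$, this removes the $\tilde O(k/\varepsilon)$ gap in the sample complexity.

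## 7 Limitations and discussions

Our fast rate compares $2k$ columns with $\mathrm{OPT}_k$. By Theorem 4.4, no such rate is possible against $\mathrm{OPT}_{2k}$. For $K<2k$, we determine the exponent of $1/\varepsilon$ but not the joint dependence on all parameters. For $\varepsilon<H(k/m)^k$, our bounds differ by the term $nk(H/\varepsilon)\log(H/\varepsilon)$.

The results are statistical. We give no efficient algorithm for the non-convex maximizations in Theorem 4.3, and we report no experiments. Theorem 4.5 uses the real-number model of [21]: its coefficients can need exponentially many bits in $k$, and we have not optimized its large constants. Well-scaled families of LPs may need fewer samples.

## Appendix A: Proof of the lower bound on $N_{rk}$

We prove Theorem 4.5. The following constants depend only on $r$ and are polynomial in it:
$$
R=192r,\qquad d=2R^2,\qquad D=(d+1)^3,\qquad \rho=D+2R,\qquad L=\rho+2R,\qquad B=16d^2.
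$$
Integers $\beta\ge2$ and $T\ge1$ will be chosen in Appendix A.3. Given $T$, set $\omega=(2^Td)^5$, so that
$$
\log_\omega 2^T\le\tfrac15,\qquad\log_\omega d\le\tfrac15. \tag{5}
$$

### A.1 A cone that tests digits

Put $G_t=(2\beta)^t$. A *digit rule* is a tuple $J=(J_1,\dots,J_T)$ of nonempty subsets of $\{0,\dots,\beta-1\}$. Define
$$
S_0=\{0\},\qquad S_t=\{(2a+1)G_{t-1}\pm s':a\in J_t,\ s'\in S_{t-1}\},\qquad S(J)=S_T.
$$
By induction, $S_t\subseteq\{0,\dots,G_t-1\}$. An element $s=(2a+1)G_{t-1}\pm s'$ determines $a=\lfloor s/(2G_{t-1})\rfloor$ and $s'=|s-(2a+1)G_{t-1}|$. Thus each element of $S(J)$ has digits $(a_1,\dots,a_T)\in J_1\times\dots\times J_T$ that can be computed without knowing $J$. In particular, $S(J)$ and $S(J')$ are disjoint if $J_t\cap J_t'=\emptyset$ for some $t$. Conversely,
$$
\sum_{t=1}^T(2a_t+1)G_{t-1}\in S(J)\quad\text{whenever } a_t\in J_t\text{ for all }t. \tag{6}
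$$

Let $\mathcal C(J)$ be the cone of triples $(x_-,x,x_+)$ for which there are reals $v_t,w_t$ with
$$
v_0=w_0=x,\qquad v_T=x_-,\qquad w_T=x_+
$$
that satisfy the following inequalities at each level $t\in[T]$. Let $z_1<\dots<z_p$ be the numbers $(2a+1)G_{t-1}$ with $a\in J_t$. We require
$$
w_{t-1}\le\omega^{z_j}v_t+\omega^{-z_j}w_t\qquad(1\le j\le p), \tag{7}
$$
$$
v_{t-1}\le\omega^{z_j}v_t+\omega^{-z_{j+1}}w_t\qquad(0\le j\le p). \tag{8}
$$
In (8), the terms involving $z_0$ and $z_{p+1}$ are omitted. This description has $2(T-1)$ auxiliary variables and at most $T(2\beta+1)$ homogeneous inequalities.

**Lemma A.1.**

1. If $s\in S(J)$, then $(\omega^{-s},1,\omega^s)\in\mathcal C(J)$.
2. If $(x_-,x,x_+)\in\mathcal C(J)$ and $x>0$, then some $s\in S(J)$ satisfies $x_-\ge2^{-T}\omega^{-s}x$ and $x_+\ge2^{-T}\omega^sx$.

*Proof.* For the first claim, it suffices to check one level. Let $s=z_i\pm s'$ with $s'\in S_{t-1}$, and take $(v_t,w_t)=(\omega^{-s},\omega^s)$ and $(v_{t-1},w_{t-1})=(\omega^{-s'},\omega^{s'})$. The $z_j$ are at least $2G_{t-1}$ apart and $s'<G_{t-1}$, so $|s-z_j|\ge s'$ for all $j$. This gives (7). In (8), if $j\ge i$, the first term is at least $\omega^{z_i-s}\ge\omega^{-s'}$. If $j<i$, the second term is at least $\omega^{s-z_i}\ge\omega^{-s'}$.

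For the second claim, scale so that $x=1$. We show by induction on $t$ that some $s\in S_t$ satisfies both
$$
\mathsf V(s):\ v_t\ge2^{-t}\omega^{-s}\qquad\text{and}\qquad\mathsf W(s):\ w_t\ge2^{-t}\omega^s.
$$
This is clear for $t=0$. Suppose $s'$ works at level $t-1$, and list the numbers
$$
(e_1,\dots,e_{2p})=(z_1-s',\ z_1+s',\ \dots,\ z_p-s',\ z_p+s'),
$$
all of which lie in $S_t$. In each of (7) and (8), some term on the right is at least half of the left-hand side. So (7) gives $\mathsf V(z_j-s')$ or $\mathsf W(z_j+s')$. For $0<j<p$, (8) gives $\mathsf V(z_j+s')$ or $\mathsf W(z_{j+1}-s')$. That is, $\mathsf V(e_i)$ or $\mathsf W(e_{i+1})$ holds for every $i<2p$. The cases $j=0$ and $j=p$ of (8) give $\mathsf W(e_1)$ and $\mathsf V(e_{2p})$. Hence the largest $i$ for which $\mathsf W(e_i)$ holds also satisfies $\mathsf V(e_i)$. ∎

### A.2 A test that resists extra dimensions

In this subsection, vectors are indexed from $0$, and polynomials in $X$ are identified with their coefficient vectors. For $\xi\in\mathbb R^\rho$ and $\deg f<\rho$, write $\langle\xi,f\rangle=\sum_j\xi_jf_j$. Let $\Phi$ be the space of polynomials of degree at most $D$. For $\varphi\in\Phi$, define $\varphi*\xi\in\mathbb R^{2R}$ by
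$$
(\varphi*\xi)_i=\langle\xi,X^i\varphi\rangle\qquad(0\le i<2R).
$$
A pair $(\xi,\xi')\in\mathbb R^\rho\times\mathbb R^{2R}=\mathbb R^L$ *passes the test* $(J,\varphi)$ if $\xi_1>0$ and
$$
\xi'=\varphi*\xi,\qquad(\xi_{j-1},\xi_j,\xi_{j+1})\in\mathcal C(J)\quad(1\le j\le\rho-2). \tag{9}
$$
Let $g_j(s)=(1,\omega^s,\dots,\omega^{(j-1)s})\in\mathbb R^j$. By Lemma A.1,
$$
\big(g_\rho(s),\ \varphi(\omega^s)\,g_{2R}(s)\big)\ \text{ passes }(J,\varphi)\text{ for all }s\in S(J)\text{ and }\varphi\in\Phi. \tag{10}
$$
So a two-dimensional subspace passes every test consistent with $s$. We show that an $R$-dimensional subspace does no better than a bounded list of values of $s$.

**Lemma A.2.** Let $W\subseteq\mathbb R^L$ be a subspace of dimension at most $R$. There are a Lebesgue-null set $\mathcal N\subset\Phi$ and a nonzero polynomial $q$ of degree at most $d$ with the following property. If $\varphi\notin\mathcal N$ and $(\xi,\varphi*\xi)\in W$, then
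$$
\sum_{l=0}^dq_l\,\xi_{j+l}=0\qquad(0\le j\le D-d). \tag{11}
$$

*Proof.* Let $W_1\subseteq\mathbb R^\rho$ and $W_2\subseteq\mathbb R^{2R}$ be the two coordinate projections of $W$. View $F=W_2^\perp$ as a space of polynomials of degree less than $2R$. It has dimension at least $R$. If $(\xi,\varphi*\xi)\in W$, then $\xi\in W_1$ and
$$
\langle\xi,\varphi f\rangle=0\quad\text{for all }f\in F. \tag{12}
$$
Call $\xi\in W_1$ *recurrent* if some nonzero $f\in F$ satisfies $\langle\xi,\psi f\rangle=0$ for all $\psi\in\Phi$. If $\xi$ is not recurrent, the linear map $f\mapsto(\psi\mapsto\langle\xi,\psi f\rangle)$ is injective on $F$. In that case, (12) confines $\varphi$ to a subspace of codimension at least $R$.

Consider the pairs $(\xi,\varphi)$ that satisfy (12) with $\xi$ a non-recurrent unit vector of $W_1$. They form a semialgebraic set. The dimension of such a set is at most the dimension of its base plus the largest dimension of a fiber, and projection does not increase dimension [5, Section 2.8; 9, Chapter 4]. Here this bound is $(R-1)+(\dim\Phi-R)<\dim\Phi$. So the projection $\mathcal N$ of the set to $\Phi$ is null. For $\varphi\notin\mathcal N$, every $\xi\in W_1$ that satisfies (12) is recurrent.

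Choose recurrent vectors $\xi^{(1)},\dots,\xi^{(p)}$, with $p\le R$, that span the same space as all recurrent vectors. Let $f^{(1)},\dots,f^{(p)}$ be their witnesses, and set $q=f^{(1)}\cdots f^{(p)}$, with $q=1$ if $p=0$. Then $q\ne0$ and $\deg q\le2R^2=d$. For $j\le D-d$, the polynomial $X^jq/f^{(i)}$ lies in $\Phi$, so $\langle\xi^{(i)},X^jq\rangle=0$ for every $i$. By linearity, every recurrent vector satisfies (11). ∎

**Lemma A.3.** For $W$ and $\mathcal N$ as in Lemma A.2, there is a set $\Sigma$ of at most $d^2$ integers with the following property. For every digit rule $J$ and every $\varphi\notin\mathcal N$, if a vector of $W$ passes $(J,\varphi)$, then $S(J)\cap\Sigma\ne\emptyset$.

*Proof.* Take $q$ from Lemma A.2. For each $l<l'$ with $q_lq_{l'}\ne0$, put into $\Sigma$ an integer nearest to
$$
\tau_{l,l'}=\frac{\log_\omega|q_l/q_{l'}|}{l'-l}.
$$
Then $|\Sigma|\le\binom{d+1}2\le d^2$.

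Suppose $(\xi,\xi')\in W$ passes $(J,\varphi)$. Starting from $\xi_1>0$ and applying Lemma A.1 to successive triples, we find that all entries of $\xi$ are positive. By (5), we also obtain $s_1,\dots,s_{\rho-2}\in S(J)$ with
$$
s_j-\tfrac15\ \le\ \log_\omega(\xi_{j+1}/\xi_j)\ \le\ s_{j+1}+\tfrac15\qquad(1\le j\le\rho-3). \tag{13}
$$
The $s_j$ are integers, so they are non-decreasing.

Fix $j$ with $1\le j\le D-d$, and note that $j+d\le\rho-2$. The $d+1$ terms of (11) sum to zero and are not all zero. So the largest in absolute value is at most $d$ times the second largest. If $l<l'$ are the indices of these two terms, then (5) gives
$$
\big|\log_\omega(\xi_{j+l'}/\xi_{j+l})-\log_\omega|q_l/q_{l'}|\big|\le\tfrac15.
$$
By (13) and monotonicity, $\log_\omega(\xi_{j+l'}/\xi_{j+l})/(l'-l)$ lies in $[s_j-\frac15,\,s_{j+d}+\frac15]$. Therefore $\tau_{l,l'}\in[s_j-\frac25,\,s_{j+d}+\frac25]$. Rounding shows that $[s_j,s_{j+d}]$ contains an element of $\Sigma$.

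Apply this to $j=1+i(d+1)$ for $i=0,\dots,d^2$. All these indices are at most $D-d$. Two of them, say $j<j'$, give the same element $\tau\in\Sigma$. Then $\tau\le s_{j+d}\le s_{j'}\le\tau$, so $\tau=s_{j'}\in S(J)$. ∎

### A.3 Packing many tests into $k$ columns

Put $M=Lk$ and $k'=\lceil k/4\rceil$. Identify $\mathbb R^{3M}$ with the polynomials of degree less than $3M$. For $j\in[k']$, let $V_j$ be the $M$-dimensional subspace of multiples of $(X-j)^{2M}$. The next lemma is the multiplicity construction of [12]; we include its proof over $\mathbb R$.

**Lemma A.4.** If $W\subseteq\mathbb R^{3M}$ is a subspace of dimension $w\le M$, then $\sum_{j}\dim(W\cap V_j)\le3w$.

*Proof.* Assume $w\ge1$. The Wronskian of a basis of $W$ is a nonzero polynomial of degree at most $3Mw$, and a change of basis multiplies it by a nonzero constant. Choose a basis that extends a basis of $W\cap V_j$. For an element of $V_j$, all derivatives of order less than $w$ are divisible by $(X-j)^M$. So the Wronskian vanishes at $j$ to order at least $M\dim(W\cap V_j)$. Summing over $j$ proves the claim. ∎

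**Parameters.** Assume $k\ge2$, $n\ge7Lk$, and $m\ge(5LB)^2k$. Set
$$
h=k-2k',\quad n'=\Big\lfloor\frac{n-h}{3M}\Big\rfloor,\quad T=1+\Big\lfloor\frac h{2\rho}\Big\rfloor,\quad\ell=\Big\lfloor\log_B\frac m{5Lk}\Big\rfloor,\quad\beta=B^\ell.
$$
We have $h\ge0$ and $h+1\ge k/4$. It follows that
$$
n'\ge\frac n{7Lk},\qquad\frac k{8\rho}\le T\le k,\qquad\ell\ge\tfrac12\log_B\frac mk\ge1.
$$
Identify each digit in $\{0,\dots,\beta-1\}$ with a string of $\ell$ *symbols* from $[B]$.

**Cells and positions.** Split the variables into $h$ auxiliary coordinates, $n'$ *blocks* of length $3M$, and unused coordinates. Regard each block as a polynomial. For $j\in[k']$, its quotient on division by $(X-j)^{2M}$ has $M=Lk$ coefficients, which we cut into $k$ pieces of length $L$.

A *cell* consists of a block, an index $j\in[k']$, and one of these $k$ pieces. The *content* of the cell is the value $(\xi,\xi')\in\mathbb R^L$ of that piece. It is a linear function of the variables. As a block ranges over $V_j$, its $k$ cells with index $j$ take arbitrary contents.

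A *position* consists of a cell, a level $t\in[T]$, and an index $l\in[\ell]$. The set $I$ of positions satisfies
$$
|I|=n'k'kT\ell\ \ge\ \frac{nk^2\log(m/k)}{448\,L\rho\log B}. \tag{14}
$$

**Instances.** Fix a position $i=(\text{cell},t,l)$ and a symbol $\sigma\in[B]$. Let $J^{i,\sigma}$ be the digit rule that allows, at level $t$, exactly the digits whose $l$th symbol is $\sigma$, and allows all digits at the other levels. For fixed $i$, the $B$ sets $S(J^{i,\sigma})$ are pairwise disjoint.

Let $j$ be the index of the cell and $(\xi,\xi')$ its content. For $\varphi\in\Phi$, the LP $\pi(i,\sigma,\varphi)$ maximizes $\xi_1$ subject to the following constraints:

- The block of the cell lies in $V_j$.
- Condition (9) holds for $(J^{i,\sigma},\varphi)$. Each of the $\rho-2$ cone memberships is written as (7)–(8), using its own auxiliary coordinates.
- $\xi_1\le H$.

This uses $2(T-1)(\rho-2)\le h$ auxiliary coordinates. Counting each equality twice, the number of inequalities is at most
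$$
4M+4R+(\rho-2)T(2\beta+1)+1\ \le\ Lk(2\beta+6)\ \le\ 5Lk\beta\ \le\ m.
$$
The origin is feasible and the objective is at most $H$, so $\pi(i,\sigma,\varphi)\in\Pi$.

**Lemma A.5.**

1. For every $\theta\in[B]^I$ there is $P_\theta\in\mathbb R^{n\times k}$ such that $u(P_\theta,\pi(i,\theta_i,\varphi))=H$ for all $i\in I$ and $\varphi\in\Phi$.
2. Let $i\in I$ and $\sigma\in[B]$ be uniform and $\varphi\in\Phi$ standard Gaussian, all independent. Then every $P\in\mathbb R^{n\times rk}$ satisfies $\mathbb E\,u(P,\pi(i,\sigma,\varphi))\le H/8$.

*Proof.* For the first claim, note that $\theta$ assigns $T\ell$ symbols, hence $T$ digits, to each cell. Let $s$ be the integer that (6) builds from the digits of that cell.

Take as $h$ columns of $P_\theta$ the unit vectors of the auxiliary coordinates. For each $j\in[k']$, add two columns that vanish outside the blocks and whose restriction to every block lies in $V_j$. In each cell with index $j$, give the first column the content $(g_\rho(s),0)$ and the second the content $(0,g_{2R}(s))$, using the $s$ of that cell. This makes $h+2k'=k$ columns.

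Consider $\pi(i,\theta_i,\varphi)$, and let $j$ and $s$ belong to its cell. By (6), $s\in S(J^{i,\theta_i})$. Add $\varphi(\omega^s)$ times the second column for $j$ to the first. The relevant block of the resulting vector lies in $V_j$, and the content of the cell passes the test by (10). The unit columns supply the auxiliary values. All constraints except $\xi_1\le H$ are homogeneous, so we can scale to $\xi_1=H$.

For the second claim, fix a block, and let $W$ be the image of the column space of $P$ in it. Then $\dim W\le rk\le M$. By Lemma A.4, the number of indices $j$ with $\dim(W\cap V_j)>R$ is at most
$$
3rk/R=k/64\le k'/16.
$$
Over all blocks, such indices account for at most $1/16$ of the positions.

Take any other position $i$. As its block ranges over $W\cap V_j$, the content of its cell ranges over a subspace of dimension at most $R$. If $u(P,\pi(i,\sigma,\varphi))>0$, this subspace contains a vector that passes $(J^{i,\sigma},\varphi)$. Apply Lemma A.3, and recall that the sets $S(J^{i,\sigma})$ are disjoint. For almost every $\varphi$, the value is positive for at most $d^2=B/16$ symbols $\sigma$. The expectation is therefore at most $H/16+H/16$. ∎

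### A.4 Completing the proof

Let $p=2\varepsilon/H\le1/2$. For $\theta\in[B]^I$, define $\mathcal D_\theta$ as follows. With probability $1-p$, it gives the trivial LP $(c,A,b)=(0,0,0)$. Otherwise it gives $\pi(i,\theta_i,\varphi)$, where $i$ is uniform and $\varphi$ is an independent standard Gaussian.

By Lemma A.5, $P_\theta$ attains the optimal value of every instance, and $\mathrm{OPT}_k=pH$. Writing $U_\theta$ for the expected value under $\mathcal D_\theta$, a learner succeeds exactly when $U_\theta(\hat P)\ge pH/2$.

Suppose an $rk$-column learner succeeds with probability at least $1-\delta$ from $N$ instances, for every $\theta$. Draw $\theta$ uniformly. Let $\mathcal F$ record the learner's randomness, which draws were trivial, and the triples $(i,\theta_i,\varphi)$ of the other draws. Let $Y$ be the number of nontrivial draws. Given $\mathcal F$, the matrix $\hat P$ is fixed, and $\theta_i$ is uniform at every position that was not drawn. Lemma A.5 therefore gives
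$$
\mathbb E\big[U_\theta(\hat P)\mid\mathcal F\big]\le pH\Big(\frac Y{|I|}+\frac18\Big). \tag{15}
$$

We have $\mathbb E Y=pN$. If $N\le|I|/(8p)$, then (15) gives $\mathbb E U_\theta(\hat P)\le pH/4$. By Markov's inequality, the success probability is then at most $1/2$, a contradiction. Hence
$$
N>\frac{|I|\,H}{16\,\varepsilon}.
$$

Moreover, $Y=0$ has probability $(1-p)^N\ge e^{-2pN}$. On that event, (15) and Markov's inequality bound the conditional success probability by $1/4$. Thus $\delta\ge\frac34e^{-2pN}$. Since $\delta\le1/4$, this gives
$$
N\ge\frac1{2p}\log\frac3{4\delta}\ge\frac H{8\varepsilon}\log\frac1\delta.
$$

Averaging the two lower bounds on $N$ and using (14) proves Theorem 4.5 with
$$
C_r=\max\big\{(5LB)^2,\ 32\cdot448\,L\rho\log B\big\}.\qquad∎
$$
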